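# One Gradient Buffer per Objective: A Space Lower Bound for Fast Multi-objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The MoCo method corrects the bias of stochastic multi-gradient descent by keeping a running estimate of each of $M$ gradients in $\mathbb R^d$. Later methods reduce either this storage or the $\epsilon^{-4}$ sample complexity. We prove that the two improvements are incompatible when no objective may be sacrificed. The task is to output an $\epsilon$-Pareto stationary point that can be reached from the initial point along a path on which no objective increases. Every algorithm that keeps at most $cMd$ bits between samples needs $\Omega(\epsilon^{-4})$ samples, where $c>0$ is an absolute constant. This holds for every $M\ge3$, with additive Gaussian noise and unrestricted query points, once $d$ is logarithmically large. Both the sample bound and the memory threshold are tight up to logarithms. With $\tilde O(d+M)$ bits, $\tilde O(\epsilon^{-4})$ samples suffice. With $\tilde O(Md)$ bits, the cost falls to $\tilde O(\epsilon^{-3})$ for mean-square smooth noise and to $\tilde O(\epsilon^{-2})$ for additive noise. We also prove a separation for the time-averaged tracking error used in the analysis of MoCo.

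## 1 Introduction

In stochastic multi-objective optimization (MOO), one model has to serve several losses that are observed only through samples:

$$\min_{x\in\mathbb R^d}F(x):=(f_1(x),\dots,f_M(x)),\qquad f_m(x):=\mathbb E_\xi f_m(x,\xi).$$

The multiple gradient descent algorithm (MGDA) moves in a direction that improves every loss (Fliege and Svaiter, 2000; Désidéri, 2012). This direction is nonlinear in the gradients, so substituting noisy gradients biases it. Fernando et al. (2022) addressed the bias with MoCo, which averages each gradient over time before combining them. MoCo finds an $\epsilon$-Pareto stationary point with $O(\epsilon^{-4})$ samples and stores a $d\times M$ matrix.

Each of these costs has since been lowered. Chayti et al. (2026) obtain the same rate with one persistent gradient buffer. Fernando et al. (2024) and Zhuo et al. (2026) keep the matrix and reach $O(\epsilon^{-3})$ by variance reduction. With a single objective there is no such choice to make, because variance reduction needs only a constant number of vectors. We therefore ask:

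> *Can a method that protects every objective be both faster and smaller than MoCo?*

| Result | Storage | Noise | Reachable output required | Samples |
|---|---|---|---|---|
| Fernando et al. (2022) | $O(Md)$ numbers | bounded variance | no | $O(\epsilon^{-4})$ |
| Chayti et al. (2026) | $O(d+M)$ numbers | bounded variance | no | $O(\epsilon^{-4})$ |
| Fernando et al. (2024); Zhuo et al. (2026) | $O(Md)$ numbers | mean-square smooth | no | $O(\epsilon^{-3})$ |
| **Theorem 1** | at most $cMd$ bits | additive | yes | $\Omega(\epsilon^{-4})$ |
| **Theorem 2(a)** | $\tilde O(d+M)$ bits | bounded variance | yes | $\tilde O(\epsilon^{-4})$ |
| **Theorem 2(b)** | $\tilde O(Md)$ bits | mean-square smooth | yes | $\tilde O(\epsilon^{-3})$ |
| **Theorem 2(b)** | $\tilde O(Md)$ bits | additive | yes | $\tilde O(\epsilon^{-2})$ |

*Table 1. Here $\epsilon$ bounds the norm of the multi-gradient, rather than its square. A point is reachable if some path leads to it from the initial point without increasing any objective.*

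**Our contributions.** We show that the answer is no.

**C1) (A space lower bound.)** With at most $cMd$ bits, no algorithm beats $\epsilon^{-4}$, even if the noise does not depend on $x$. The bound covers every way of sketching, quantizing or blending the gradients. To our knowledge, it is the first space lower bound for stochastic MOO.

**C2) (Matching algorithms.)** Combining standard tools, we attain $\epsilon^{-4}$ with nearly linear storage and beat it with $\tilde O(Md)$ bits. For large $M$, storage between these two scales therefore gains at most logarithmic factors.

**C3) (The tracking error.)** At step sizes of order $K^{-1/2}$, small storage forces a mean-square multi-gradient error of $\Omega(K^{-1/2})$ over $K$ iterations. On the same class of problems, a full matrix achieves $\tilde O(K^{-3/4})$.

**Organization.** Section 2 defines the task. Section 3 describes the construction and states the results. Section 4 covers earlier work, and Section 5 concludes. The proofs are in the appendices.

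## 2 Background

We recall the multi-gradient, formalize what it means to protect every objective, and describe the storage used by gradient tracking. The initial point is the origin throughout.

### 2.1 Pareto stationarity and the multi-gradient

Let $\nabla F(x)\in\mathbb R^{d\times M}$ have columns $\nabla f_m(x)$. The *multi-gradient* $d(x)$ is the point of least norm in their convex hull. It is the only point of that hull satisfying

$$\langle\nabla f_m(x),d(x)\rangle\ge\|d(x)\|^2\quad\text{for all }m.\tag{1}$$

A point is *$\epsilon$-Pareto stationary* if $\|d(x)\|\le\epsilon$.

### 2.2 Descent without sacrifice

Since $\|d(x)\|\le\|\nabla f_1(x)\|$, one can achieve stationarity by optimizing $f_1$ and ignoring the other objectives. Stationarity alone thus cannot require per-objective storage. MGDA offers more. By (1), if the gradients are $L$-Lipschitz and $\alpha\le1/L$, every objective is nonincreasing along the step from $x$ to $x-\alpha d(x)$. We ask for a weak form of this property.

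**Definition 1.** A continuous path $x:[0,1]\to\mathbb R^d$ from the initial point is *$\eta$-monotone* if $f_m(x(s'))\le f_m(x(s))+\eta$ for all $m$ and all $s\le s'$. An *$(\epsilon,\eta)$-solution* is an $\epsilon$-Pareto stationary endpoint of such a path.

The path only has to exist. The algorithm need not find it, follow it, or query near it.

### 2.3 Gradient tracking and its storage

Apart from a projection, MoCo updates one buffer per objective by

$$y_{k+1,m}=(1-\beta_k)y_{k,m}+\beta_k\nabla f_m(x_k,\xi_k),\tag{2}$$

and steps along a convex combination of the buffers. Its variance-reduced successors also correct the buffers by gradient differences computed on a shared sample. This keeps old samples useful for longer. Our lower bound exploits the resulting difficulty: an algorithm cannot know in advance which objective's old samples it will need.

## 3 A Space Threshold for Stochastic Multi-objective Descent

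We first specify the algorithms and the hard instances. We then give the lower and upper bounds, and finally treat the tracking error. The symbols $c,C$ denote positive absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $M$, $d$, the number of iterations, and dimensionless ratios of the problem parameters.

### 3.1 A general algorithmic framework

**Assumption 1.** Each $f_m$ is $G$-Lipschitz, has an $L$-Lipschitz gradient, and satisfies $f_m(0)-\inf f_m\le\Delta$.

**Assumption 2.** The noise $e_m(x,\xi):=\nabla f_m(x,\xi)-\nabla f_m(x)$ has mean zero, and

$$\mathbb E\|e_m(x,\xi)\|^2\le\sigma^2,\qquad \mathbb E\|e_m(x,\xi)-e_m(x',\xi)\|^2\le\delta^2\|x-x'\|^2.$$

The case $\delta=\infty$ imposes only bounded variance. The case $\delta=O(L)$ is mean-square smoothness, and $\delta=0$ is additive noise.

An *$S$-bit algorithm* runs for $K$ iterations. In iteration $k$, a fresh independent sample $\xi_k$ is drawn. The algorithm adaptively chooses up to $q$ points anywhere in $\mathbb R^d$ and receives $F(x,\xi_k)$ and the whole matrix $\nabla F(x,\xi_k)$ at each. It may write one vector to a write-only output. It then passes a string of $S$ bits to the next iteration.

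The algorithm knows $k$ and has a free read-only random string. Computation and scratch space within an iteration are unlimited.

### 3.2 A hard family of instances

Set $\theta=1/16000$. Let $\mathcal C\subset\mathbb R^p$ consist of $Q$ unit vectors, called *codewords*, such that

$$|\langle\kappa,\kappa'\rangle|\le\theta\quad(\kappa\ne\kappa'),\qquad e^{\theta^2p/8}\le Q\le e^{\theta^2p/4}.\tag{3}$$

Such a set exists for every integer $Q$ in this range, by Hoeffding's inequality and a union bound for normalized random sign vectors.

Each noisy objective $m$ hides an independent uniform codeword $u_m$. For a scale $g>0$, sample $k$ reveals $Z_k=(Z_{k,m})_m$, where

$$Z_{k,m}=gu_m+\xi_{k,m},\qquad \xi_{k,m}\sim\mathcal N(0,\sigma^2I/p)\ \text{independently}.$$

The first lemma says that a short window of samples does not identify these codewords.

**Lemma 1.** *Let $M\le Q^{1/16}$ and $n\le\theta^2\sigma^2/(16g^2)$. Suppose a list of at most $Q^{1/8}$ codewords is computed from at most $n$ prescribed observations $Z_k$ and from randomness independent of $(u,Z)$. For each integer $s\ge1$, the probability that the list contains $u_m$ for at least $s$ indices $m$ is at most $Q^{-s/8}$.*

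Next we force the codewords to be used in an unpredictable order. Let the noisy objectives be $3,\dots,M$, and let $M-2$ divide $Q$. Fix a map $\iota:\mathcal C\to\{3,\dots,M\}$ whose fibers have equal size. Label $\mathcal C$ by $\mathbb Z_Q$, and write $\ominus$ for subtraction of labels.

Let $H:\{0,\dots,T-1\}\times\mathcal C^2\to\mathcal C$ be a table of independent uniform entries, independent of $(u,Z)$. Starting from fixed codewords $\kappa_{-1},\kappa_0$, define

$$i_t=\iota(\kappa_t),\qquad A_t=(t,\kappa_t,u_{i_t}),\qquad \kappa_{t+1}=H(A_t)\ominus\kappa_{t-1}.\tag{4}$$

In the *chain problem*, an $S$-bit algorithm sees $Z_k$ and adaptively reads up to $q$ entries of $H$ in iteration $k$. It succeeds if one of its outputs is $\kappa_T$.

**Lemma 2.** *Let $M\ge3$ and $T\ge2$, and let $n\ge1$ be an integer as in Lemma 1. If*

$$100MqKT\le Q^{1/16},\qquad 2^S\le Q^{M/4800},\qquad K\le n(T-1)/2,$$

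*then every $S$-bit algorithm solves the chain problem with probability at most $1/10$.*

An algorithm with room for all the $u_m$ can learn them once. Lemma 2 says that a smaller one must pay the learning cost again at most links of the chain. The next lemma turns the chain into a smooth MOO problem.

**Lemma 3.** *Let $M\ge3$, $d\ge5p+1$, $\epsilon\le cG$ and $\eta+\epsilon^2/L\le c\Delta$. There are $g=\Theta(\epsilon)$ and $T=\Theta(\Delta/(\eta+\epsilon^2/L))$, with $T\ge2$, and an instance for each $(u,H)$, with the following properties.*

1. *Assumptions 1 and 2 hold with $\delta=0$, and all true gradients have norm $O(\epsilon)$.*
2. *The oracle reply at $x$ in iteration $k$ is a fixed function of $x$, $Z_k$ and at most one entry of $H$. The address of that entry is a fixed function of $x$.*
3. *A fixed map sends every $(\epsilon,\eta)$-solution to $\kappa_T$.*

Here "fixed" means independent of $(u,H)$. In the construction, two noiseless objectives confine every monotone path to a corridor that carries out (4). At link $t$, the corridor pushes objective $i_t$ upward. The path can offset this only by moving in the direction $u_{i_t}$, and that move selects the next stretch of corridor. No stationary point is reachable before the end.

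### 3.3 Matching lower and upper bounds

Combining Lemmas 2 and 3 gives our main result.

**Theorem 1.** *Let $M\ge3$, $\eta\ge0$, $\epsilon\le c\min\{G,\sigma\}$ and $\eta+\epsilon^2/L\le c\Delta$. Put*

$$K_0=\frac{\sigma^2}{\epsilon^2}\cdot\frac{\Delta}{\eta+\epsilon^2/L},$$

*and suppose $d\ge C\log(MqK_0)$. For every $S$-bit algorithm with $S\le cMd$ and $K\le cK_0$, there is an instance satisfying Assumptions 1 and 2 with $\delta=0$ on which it outputs an $(\epsilon,\eta)$-solution with probability at most $1/10$.*

For $0\le\eta\le\epsilon^2/L$, Theorem 1 gives the lower bound $\Omega(\Delta L\sigma^2/\epsilon^4)$. The next theorem shows that neither this bound nor the threshold $Md$ can be raised by more than logarithmic factors, when $G=O(\sigma)$.

**Theorem 2.** *Let $M\ge2$, $\sigma>0$ and $\epsilon\le\min\{G,\sqrt{\Delta L}\}$. Under Assumptions 1 and 2, an $(\epsilon,0)$-solution can be found with probability at least $9/10$ within either of the following budgets:*

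$$\text{(a)}\qquad q=1,\qquad S=\tilde O(d+M),\qquad K=\tilde O\!\left(\frac{\Delta L(G^2+\sigma^2)}{\epsilon^4}\right);$$

$$\text{(b)}\qquad q=2,\qquad S=\tilde O(Md),\qquad K=\tilde O\!\left(\frac{\sigma^2+\Delta L}{\epsilon^2}+\frac{\Delta\sigma\delta}{\epsilon^3}\right).$$

*Part (a) allows $\delta=\infty$.*

In the range of Theorem 1 with $\eta=0$ and $G=O(\sigma)$, the complexity is thus $\tilde\Theta(\Delta L\sigma^2/\epsilon^4)$ for every $\delta$ and every $S$ between $\tilde O(d+M)$ and $cMd$. Smoothness of the noise helps only above the threshold. When $M=d$, the threshold is quadratic in the dimension.

**Remark 1 (The role of MoCo's buffers).** The hard instances are easy for recursion (2), with one query per sample. Two of their gradients are noiseless, and the others are constant after a known term is subtracted. Use $\beta_k=1$ for the first two and $\beta_k=1/k$ for the rest. After $\tilde O(\sigma^2/\epsilon^2)$ samples, every buffer stays accurate with high probability.

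**Remark 2 (Iteration-wise tracking).** Suppose a method takes steps $x_{k+1}=x_k-\alpha_kv_k$ with $\alpha_k\le1/(2L)$ and $\|v_k-d(x_k)\|\le c\epsilon$ for every $k$. The hard instances have gradients of norm $O(\epsilon)$. By (1), every objective therefore decreases along these steps while $\|d(x_k)\|>\epsilon$. The first $\epsilon$-Pareto stationary iterate is then an $(\epsilon,0)$-solution, so Theorem 1 applies to such methods.

### 3.4 A separation for the average tracking error

Lemma 3 of Fernando et al. (2022) measures the quality of the update directions on average over the run. To use the same measure, let the output of iteration $k$ be a direction $v_k$, and define

$$x_1=0,\qquad x_{k+1}=x_k-\alpha v_k,\qquad \mathcal E=\frac1K\sum_{k=1}^K\mathbb E\|v_k-d(x_k)\|^2.$$

Definition 1 plays no part in the following result.

**Theorem 3.** *Consider Assumptions 1 and 2 with $G=L=\Delta=\sigma=1$ and $\delta=0$. Let $M\ge2$ and $0<\alpha\le1$.*

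*(a) If $d\ge C\log(MK)$, $S\le cMd$ and $\alpha\ge C\sqrt{(1+S/d)/K}$, then every $S$-bit algorithm has $\mathcal E\ge c/(\alpha K)$ on some instance.*

*(b) An algorithm with $q=2$ and $S=\tilde O(Md)$ has $\mathcal E=\tilde O\big(\sqrt{M/(\alpha K^2)}+M/K\big)$ on every instance.*

Fix $M$ and take $\alpha$ to be a sufficiently large multiple of $K^{-1/2}$. This is the order of the step size in the fastest result of Fernando et al. (2022, Theorem 3). The two bounds then read $\Omega(K^{-1/2})$ and $\tilde O(K^{-3/4})$.

## 4 Related work

Three lines of research bear on these results.

**Gradient-based MOO.** Liu and Vicente (2021) control the multi-gradient bias by growing batches, and Fernando et al. (2022) by tracking. Chen et al. (2023) and Xiao et al. (2023) use independent samples in the weight update. Iteration-wise direction guarantees appear in Zhang et al. (2025), Huang and Chen (2026), and Chayti et al. (2026). The last of these papers also notes that a converged scalarization already has a small average direction error. The single-buffer and variance-reduced methods of Table 1 are the closest algorithms to our question. Their guarantees are upper bounds, and do not say whether the matrix is needed.

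Theorem 2 is built from known tools. Part (a) uses the primal–dual scheme of Clarkson et al. (2012); Yang et al. (2024) apply stochastic mirror descent to the MGDA subproblem in a similar way. Part (b) combines SPIDER (Fang et al., 2018) with the confidence amplification of Nemirovski and Yudin (1983). Theorem 3(b) uses the STORM recursion (Cutkosky and Orabona, 2019).

**Lower bounds in optimization.** For one objective in high dimension, Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-square smoothness. Sampaio (2025) lifts deterministic scalar lower bounds to MOO. These results do not restrict storage, so they cannot give $\epsilon^{-4}$ for smooth or additive noise. Memory lower bounds are known for regression (Sharan et al., 2019) and for nonsmooth convex optimization and feasibility (Marsden et al., 2022; Blanchard et al., 2023; Yu and Blanchard, 2026). Those works concern high accuracy. Theorem 1 concerns smooth objectives and allows $\epsilon$ to stay fixed as $d$ grows.

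**Memory-hard computation.** A hash-driven walk through a large table is a standard cryptographic device (Dwork et al., 2003; Percival, 2009). Lemma 2 adapts the random-challenge reasoning of Alwen et al. (2017), with statistical estimation in place of recomputation. Recursion (4) is a Feistel-type step, which allows reversible erasure in the sense of Bennett (1973). Theorem 3(a) follows the windowing method of Borodin and Cook (1982). Hiding a discrete path in a continuous instance goes back at least to Hirsch et al. (1989). The new step here is Lemma 3, in which monotonicity of the objectives forces the memory-hard computation.

## 5 Conclusions

We determined when the per-objective buffers of MoCo are needed for descent that protects every objective. They can be dropped at the rate $\epsilon^{-4}$, but every polynomial improvement of that rate requires $\Omega(Md)$ bits.

The constants in the lower bounds are very small, so the results describe scaling with many objectives and say little about two or three tasks in practice. Our model does not allow old samples to be revisited. We also do not determine the optimal dependence on $G$ when $G\gg\sigma$, or on $\eta$ when $\eta\gg\epsilon^2/L$.

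## Appendix A. Proofs for the chain problem

### A.1 Proof of Lemma 1

Fix a set $I$ of $s$ indices. Let $\mathbb P_0$ be the law obtained by deleting the signal $gu_m$ from the observations used, for every $m\in I$. Under $\mathbb P_0$, the list is independent of $(u_m)_{m\in I}$. It therefore contains all of them with probability at most $Q^{-7s/8}$.

By (3), the Gaussian likelihood ratio satisfies

$$\mathbb E_0\left(\frac{d\mathbb P}{d\mathbb P_0}\right)^2\le\exp\!\left(\frac{sng^2p}{\sigma^2}\right)\le Q^{s/2}.$$

By Cauchy–Schwarz, the same event has $\mathbb P$-probability at most $Q^{-3s/16}$. There are at most $M^s\le Q^{s/16}$ choices of $I$, and a union bound finishes the proof. ∎

### A.2 Proof of Lemma 2

Fix the random string, so that the algorithm is deterministic.

**Resampling one entry.** Fix $0\le t<T$. Obtain $H^{(t)}$ from $H$ by replacing $H(A_t)$ with a fresh uniform codeword, and put $W_t=(u,Z,H^{(t)})$. Both $A_t$ and $\kappa_{t-1}$ depend only on $u$ and on the layers of $H$ before $t$. Hence:

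- $W_t$ has the same law as $(u,Z,H)$.
- Given $W_t$, each of $H(A_t)$ and $\kappa_{t+1}$ is uniform.
- The run on $W_t$ agrees with the real run up to and including the first request for $A_t$, before that request is answered.

**The chain is read in order.** The run on $W_t$ requests at most $qK$ addresses, and it is independent of $\kappa_{t+1}$. For $t\le T-2$, the real run therefore requests $A_{t+1}$ without first requesting $A_t$ with probability at most $qK/Q$. Similarly, it outputs $\kappa_T$ without first requesting $A_{T-1}$ with probability at most $K/Q$.

Outside an event of probability $TqK/Q\le1/100$, success thus implies that $A_0,\dots,A_{T-1}$ are all requested, and that their first requests occur in this order.

**No memory state is prepared for many objectives.** A *snapshot* $\omega$ consists of an iteration $k$, an $S$-bit string, and a request number $j\le q$. Given a table, the observations and a codeword $h$, perform the following simulation.

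Start the algorithm at iteration $k$ from that string. Run it through iteration $\min\{k+n-1,K\}$. From the $j$th request of iteration $k$ onward, answer the address of that request by $h$. Answer all other requests from the table.

Let $\mathcal L_{\omega,h}$ be the set of third components of the requested addresses. It has at most $qK$ elements. For uniform $h$, define

$$\mathcal L_\omega=\left\{\kappa\in\mathcal C:\ \mathbb P_h(\kappa\in\mathcal L_{\omega,h})\ge\frac1{100M}\right\}.$$

Then $|\mathcal L_\omega|\le100MqK\le Q^{1/8}$. For fixed $\omega$, this list depends only on the table and on at most $n$ prescribed observations.

Put $s=\lceil(M-2)/100\rceil\ge M/300$, so that $2^S\le Q^{s/16}$. Call $(u,Z,H)$ *good* if every $\mathcal L_\omega$ contains $u_m$ for fewer than $s$ indices $m$. By Lemma 1 and a union bound over snapshots,

$$\mathbb P(\text{not good})\le Kq\,2^SQ^{-s/8}\le KqQ^{-1/16}\le1/100.$$

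**Most links are slow.** Call $t\le T-2$ *fast* if the first request for $A_{t+1}$ follows the first request for $A_t$ and their iteration numbers differ by less than $n$.

Condition on a good $W_t$. If its run never requests $A_t$, then $t$ is not fast. Otherwise, $W_t$ determines the snapshot $\omega$ of the first such request, using the memory at the start of that iteration. The real run then continues exactly as the simulation on $H^{(t)}$ with the uniform value $h=H(A_t)$.

If $t$ is fast, then $u_{i_{t+1}}\in\mathcal L_{\omega,h}$. The index $i_{t+1}=\iota(h\ominus\kappa_{t-1})$ is uniform. The conditional probability that $t$ is fast is therefore at most

$$\mathbb P_h(u_{i_{t+1}}\in\mathcal L_\omega)+\sum_{m:\,u_m\notin\mathcal L_\omega}\mathbb P_h(u_m\in\mathcal L_{\omega,h})\le\frac{s-1}{M-2}+\frac1{100}\le\frac2{100}.$$

So each $t$ is fast with probability at most $3/100$. By Markov's inequality, fewer than half of the $T-1$ links are fast, except with probability $6/100$. In that case, reading the chain in order takes more than $n(T-1)/2\ge K$ iterations. The success probability is at most $7/100$. ∎

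## Appendix B. Proofs of Lemma 3 and Theorem 1

We build an instance at unit scale, determine its monotone paths, and then rescale it.

### B.1 The construction

Fix the constants

$$\nu=10^{-3}=16\theta,\qquad \mu=(\nu/216)^2,\qquad P=4+16/\nu.$$

Fix three smooth functions on $\mathbb R$:

- $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$.
- $\zeta$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/16]$, and vanishes on $[1/9,\infty)$.
- $\psi$ is the identity on $(-\infty,1]$ and constant on $[2,\infty)$, with $0\le\psi'\le1$.

Write $x=(\tau,r,z)\in\mathbb R^{5p+1}$ with $r=(y^0,y^1,y^2,w)$. The scalar $\tau$ is a clock, and the other five blocks lie in $\mathbb R^p$. Any further coordinates of $\mathbb R^d$ are ignored. Choose distinct codewords $b_3,\dots,b_M$.

Let $[v]$ be the codeword nearest to $v$, with a fixed rule for ties. For $0\le t<T$, abbreviate $(y^-,y,y^+)=(y^{t-1},y^t,y^{t+1})$, with superscripts taken modulo $3$. The following table specifies a target $\Gamma(x)$ for $r$ and a radius $\rho(\tau)$ at certain clock values.

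| $\tau$ | target of $y^-$ | target of $y$ | target of $y^+$ | target of $w$ | $\rho$ |
|---|---|---|---|---|---|
| $tP$ | $[y^-]$ | $[y]$ | $0$ | $0$ | $0$ |
| $tP+1$ | $[y^-]$ | $[y]$ | $0$ | $b_{\iota([y])}$ | $1$ |
| $tP+2$ | $[y^-]$ | $[y]$ | $H(t,[y],[z])\ominus[y^-]$ | $b_{\iota([y])}$ | $1$ |
| $tP+3$ | $H(t,[y],[z])\ominus[y^+]$ | $[y]$ | $[y^+]$ | $b_{\iota([y])}$ | $1$ |
| $tP+4$ | $0$ | $[y]$ | $[y^+]$ | $b_{\iota([y])}$ | $1$ |
| $(t+1)P$ | $0$ | $[y]$ | $[y^+]$ | $0$ | $0$ |

A target $0$ is the zero vector. The last row for $t$ coincides with the first row for $t+1$.

Multiply each target entry by $\zeta(\|v-[v]\|^2)$ for every block $v$ that it reads. Distinct codewords are more than distance $1$ apart. Each entry thus becomes a smooth function of norm at most $1$, whose first two derivatives are bounded by absolute constants.

Between consecutive listed times $\tau'<\tau''$, take the convex combination of the two rows with weight $\chi((\tau-\tau')/(\tau''-\tau'))$ on the later row. Use the initial row for $\tau\le0$ and the final row for $\tau\ge TP$. This defines $\Gamma$ and $\rho$ everywhere. Put

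$$\Psi=\|r-\Gamma(x)\|^2+(\|z\|-\rho(\tau))_+^2,\qquad \bar\tau=TP+\psi(\tau-TP).$$

To keep all objectives bounded below, we use

$$B_R(x)=2\sqrt{1+(\|x\|-R)_+^2}-2.\tag{5}$$

This function vanishes for $\|x\|\le R$ and is at least $2\|x\|-2R-2$. Both it and its gradient are $2$-Lipschitz. With $R=TP+5$, define

$$\begin{aligned}
f_1&=-\mu\bar\tau+\sin^2(\tau)\,\psi(\Psi),\\
f_2&=-\mu\bar\tau+\cos^2(\tau)\,\psi(\Psi),\\
f_m&=-\nu\tau+\langle b_m,w\rangle-\langle u_m,z\rangle+B_R(x),\qquad 3\le m\le M.
\end{aligned}$$

The initial point $x_0$ has $y^2=\kappa_{-1}$, $y^0=\kappa_0$ and all other coordinates zero. It does not depend on $(u,H)$, and $\Psi(x_0)=0$.

**Regularity.** For $\rho\ge0$, the term $(\|z\|-\rho)_+^2$ is twice the squared distance from $(z,\rho)$ to the convex cone $\{\|z\|\le\rho\}$. It therefore has a Lipschitz gradient. On $\{\Psi\le3\}$ we have $\|r\|,\|z\|\le4$, while $\psi(\Psi)$ is constant on $\{\Psi\ge2\}$. Hence all the $f_m$ and their gradients are $C_0$-Lipschitz for an absolute constant $C_0$. Moreover, $f_m(x_0)=0$ and $\inf f_m\ge-2R-2\ge-3TP$.

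**The intended route.** Define $\bar r(\tau)$ by the same table and interpolation, with $[y^-],[y],[y^+],[z]$ replaced by $\kappa_{t-1},\kappa_t,\kappa_{t+1},u_{i_t}$ and all $\zeta$ factors replaced by $1$. By (4), the two entries involving $H$ become $\kappa_{t+1}$ and $\kappa_{t-1}$. At most one block of $\bar r$ moves between consecutive rows, so $\|\bar r'\|\le2$. On $[tP,(t+1)P]$, its $w$ block is $\rho(\tau)b_{i_t}$.

Let $U$ be the open set of points such that $\|r-\bar r(\tau)\|<1/4$ and, if $\tau\in[tP+1,tP+4]$ for some $0\le t<T$, also $\|z-u_{i_t}\|<1/4$. Between any two consecutive rows, each $y$ block read by either row holds a constant codeword in $\bar r$. The block $z$ is read only on $[tP+1,tP+4]$. On $U$, every block that is read is therefore decoded correctly, with $\zeta=1$. Thus

$$\Gamma(x)=\bar r(\tau)\quad\text{for }x\in U.\tag{6}$$

### B.2 Two auxiliary lemmas

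**Lemma 4.** *Every point on a $\mu$-monotone path from $x_0$ lies in $U$ and satisfies $\Psi\le9\mu$ and $\tau\ge-1$.*

*Proof.* The inequalities $-\mu\bar\tau\le f_1\le\mu$ give $\tau\ge-1$.

Consider a point of the path with clock $\tau$. The path has already visited every clock value between $0$ and $\tau$. For each $j\in\{1,2\}$, it has therefore visited a point with clock within $\pi$ of $\tau$ where the second term of $f_j$ vanishes. This is either $x_0$ or a zero of the trigonometric factor. Since $\bar\tau$ is $1$-Lipschitz in $\tau$, monotonicity gives $f_j\le-\mu\bar\tau+(\pi+1)\mu$ at the current point. Adding the two inequalities gives $\psi(\Psi)<9\mu$, and hence $\Psi<9\mu$.

In particular, $\|z\|\le\rho+3\sqrt\mu$ and $\|r\|\le2+3\sqrt\mu$. So $B_R$ vanishes near every point of the path with $\tau\le TP$.

Now consider an initial portion of the path on which $\|r-\bar r(\tau)\|\le4\sqrt\mu$. Take a point in this portion with $\tau\in[tP+1,tP+4]$, and write $i=i_t$. At an earlier point with clock $tP$, we had $f_i\le-\nu tP+7\sqrt\mu$. At the current point,

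$$f_i\ge-\nu(tP+4)+1-4\sqrt\mu-\langle u_i,z\rangle.$$

Monotonicity yields $\langle u_i,z\rangle\ge1-4\nu-12\sqrt\mu$. Since $\|z\|^2\le1+7\sqrt\mu$, we obtain

$$\|z-u_i\|^2\le8\nu+31\sqrt\mu<1/100.$$

The whole portion thus lies in $U$. By (6), it satisfies the stronger bound $\|r-\bar r(\tau)\|\le\sqrt\Psi\le3\sqrt\mu$. By continuity, this distance never reaches $4\sqrt\mu$, so the entire path lies in $U$. ∎

**Lemma 5.** *At every point of such a path with $\tau<TP$, we have $\|d(x)\|\ge\mu/12$.*

*Proof.* We exhibit a common descent direction. Let $i=i_t$ if $\tau\in[tP,(t+1)P)$, and let $i=i_0$ if $\tau<0$. Put $\hat z=z/\|z\|$, with $\hat z=0$ if $z=0$. Set $v=\rho'u_i$ if $\rho'\ge0$ and $v=\rho'\hat z$ otherwise. Consider the direction

$$\dot\tau=1,\qquad \dot r=\bar r'-9(r-\bar r),\qquad \dot z=v-9(\|z\|-\rho)_+\hat z.$$

By Lemma 4, its norm is at most $5+54\sqrt\mu\le6$.

Whenever $\|z\|>\rho$, we have $\langle\hat z,v\rangle\le\rho'$. Together with (6), this gives $\dot\Psi\le-18\Psi$. Therefore

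$$\dot f_1\le-\mu+(2|\sin\tau|-18\sin^2\tau)\Psi\le-\mu+\Psi/18\le-\mu/2.$$

The same calculation applies to $f_2$. For $m\ge3$,

$$\dot f_m\le-\nu+\big(\rho'\langle b_m,b_i\rangle-\langle u_m,v\rangle\big)+54\sqrt\mu.$$

If $\rho'\ge0$, the term in parentheses is zero for $m=i$ and at most $4\theta=\nu/4$ for $m\ne i$. If $\rho'<0$, it is at most $2|\rho'|\le4/(P-4)=\nu/4$. Since $54\sqrt\mu=\nu/4$, we get $\dot f_m\le-\nu/2\le-\mu/2$.

Every convex combination of the gradients thus has inner product at most $-\mu/2$ with a vector of norm at most $6$. ∎

### B.3 Proof of Lemma 3

Set

$$g=\frac{24\epsilon}{\mu},\qquad a=\max\left\{\frac{C_0g}{L},\frac{\eta}{\mu g}\right\},\qquad T=\left\lfloor\frac{\Delta}{3Pga}\right\rfloor,\qquad \tilde F(x)=ga\,F(x_0+x/a).$$

Then $ga=\Theta(\eta+\epsilon^2/L)$, and $T\ge2$ for small $c$. The objectives are $C_0g$-Lipschitz and $L$-smooth, with initial gaps at most $\Delta$. For small $c$, we also have $C_0g\le G$.

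Leave the first two objectives noiseless. For $m\ge3$, put $\tilde f_m(x,\xi_k)=\tilde f_m(x)-\langle\xi_{k,m},x_z\rangle$, where $x_z$ is the $z$ block of $x$. This proves property 1.

The vector $u_m$ enters this sampled objective only through $-\langle Z_{k,m},x_z\rangle$. The value and gradient of $\Gamma$ involve at most the entry $H(\lfloor\tau/P\rfloor,[y],[z])$. Indeed, wherever $[v]$ is not locally constant, its $\zeta$ factor vanishes on a neighborhood. This proves property 2.

An $\eta$-monotone path for $\tilde F$ gives a $\mu$-monotone path for $F$. By Lemma 5, the multi-gradient of $\tilde F$ has norm at least $2\epsilon$ on it while $\tau<TP$. Every $(\epsilon,\eta)$-solution therefore has $\tau\ge TP$. By Lemma 4, its block $y^{T\bmod3}$, in unit-scale coordinates, decodes to $\kappa_T$. This proves property 3. ∎

### B.4 Proof of Theorem 1

Take $p=\lfloor(d-1)/5\rfloor$, take $g$ and $T$ from Lemma 3, and let $n=\lfloor\theta^2\sigma^2/(16g^2)\rfloor$. For small $c$, we have $n\ge1$, $K\le n(T-1)/2$ and $K,T\le K_0$.

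For large $C$, the range (3) contains a multiple $Q$ of $M-2$, and $100MqKT\le Q^{1/16}$. Since $\log Q=\Omega(d)$, the bound $S\le cMd$ gives $2^S\le Q^{M/4800}$.

By Lemma 3, the MOO algorithm yields an algorithm for the chain problem with the same $S$, $q$ and $K$. By Lemma 2, its success probability averaged over $(u,H)$ is at most $1/10$. The same bound holds for some fixed $(u,H)$. ∎

## Appendix C. Proof of Theorem 2

Define the *margin* of $v$ at $x$ as $\min_m\langle\nabla f_m(x),v\rangle$. Both algorithms call a subroutine that either certifies $\|d(x)\|\le\epsilon$ or returns $v$ with $\|v\|\le1$ and margin at least $\epsilon/4$. In the first case they output $x$. In the second they move to $x-av$, where $a=\epsilon/(8L)$.

Along this step, every objective has derivative at most $-\epsilon/8$. The path is therefore $0$-monotone, and there are at most $N=\lceil64\Delta L/\epsilon^2\rceil+1$ calls. We implement the subroutine in exact arithmetic and then account for rounding. Put $V^2=G^2+\sigma^2$.

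**Part (a): finding a candidate.** Write $J=\nabla F(x)$ and $h_{k,m}=\nabla f_m(x,\xi_k)$. Take $n=\lceil(64V/\epsilon)^2\log M\rceil$ and $\gamma=\sqrt{\log M/n}/V$. Let $\ell_{k,m}$ be $\langle h_{k,m},v_k\rangle$ clipped to $[-1/\gamma,1/\gamma]$. Starting from $v_1=0$, run

$$\lambda_{k,m}\propto\exp\Big(-\gamma\sum_{j<k}\ell_{j,m}\Big),\qquad v_{k+1}=\Pi\Big(v_k+\gamma\sum_m\lambda_{k,m}h_{k,m}\Big),$$

where $\lambda_k$ is a probability vector and $\Pi$ projects onto the unit ball. Return $\bar v=n^{-1}\sum_{k\le n}v_k$. This stores $O(d+M)$ numbers.

By (1), some $v^*$ in the unit ball has margin $\|d(x)\|$. Telescoping $\|v_k-v^*\|^2$ gives

$$n\|d(x)\|\le\mathbb E\sum_k\langle J\lambda_k,v_k\rangle+\frac1{2\gamma}+\frac{\gamma nV^2}2.$$

Clipping changes the conditional mean of each score by at most $\gamma V^2$. Applying $e^t\le1+t+t^2$, valid for $|t|\le1$, to the normalizing constant of $\lambda_k$ then gives

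$$\mathbb E\sum_k\langle J\lambda_k,v_k\rangle\le\mathbb E\min_m\sum_k\ell_{k,m}+\frac{\log M}\gamma+2\gamma nV^2.$$

Write $\mathbb E_k$ for expectation given the past. The same scalar inequality shows that $\mathbb E_k\exp(\gamma(\ell_{k,m}-\mathbb E_k\ell_{k,m}))\le e^{\gamma^2V^2}$. Hence

$$\mathbb E\max_m\sum_k(\ell_{k,m}-\mathbb E_k\ell_{k,m})\le\frac{\log M}\gamma+\gamma nV^2.$$

Accounting for the clipping bias once more, we get

$$\mathbb E\min_m\sum_k\ell_{k,m}\le n\,\mathbb E\operatorname{margin}(\bar v)+\frac{\log M}\gamma+2\gamma nV^2.$$

Together, these bounds give

$$\mathbb E\big[\|d(x)\|-\operatorname{margin}(\bar v)\big]<\frac{3\log M}{\gamma n}+5\gamma V^2\le\frac\epsilon8.$$

The quantity in brackets is nonnegative. If $\|d(x)\|>\epsilon$, Markov's inequality shows that the margin is at least $3\epsilon/4$ with probability at least $1/2$.

**Part (a): testing the candidate.** A fresh batch of $\lceil256\sigma^2/\epsilon^2\rceil$ samples estimates any one $\langle\nabla f_m(x),\bar v\rangle$ to within $\epsilon/8$ with probability at least $3/4$. Use $O(\log(MN))$ batches. Accept $\bar v$ if, for every $m$, a majority of the estimates are at least $\epsilon/2$. Try $O(\log N)$ candidates, and certify stationarity if none is accepted.

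By Hoeffding's inequality and a union bound, the following hold over the whole run with probability at least $0.95$:

- Every accepted candidate has margin at least $3\epsilon/8$.
- Some candidate is accepted whenever $\|d(x)\|>\epsilon$.

Each call uses $\tilde O(V^2/\epsilon^2)$ samples, which gives the stated total.

**Part (b).** Keep $D=O(\log(MN))$ estimates of $\nabla F$, updated with disjoint samples. Initialize each from a batch of $\lceil C\sigma^2/\epsilon^2\rceil$ samples. Refresh it in the same way every $\lceil\sigma/(\delta a)\rceil$ steps, or never if $\delta=0$. At every other step, add the average of $\nabla F(x_{\rm new},\xi)-\nabla F(x_{\rm old},\xi)$ over $1+\lceil C\sigma\delta a/\epsilon^2\rceil$ samples. Each copy uses

$$O\!\left(\frac{\sigma^2}{\epsilon^2}+N+\frac{N\sigma\delta a}{\epsilon^2}\right)$$

samples. This is the stated order, because $Na=O(\Delta/\epsilon)$.

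Fix a column and an interval between refreshes. Let $e_k^j$ be the error of copy $j$, frozen if the algorithm stops. Given the past, the increments of these errors are centered and independent across copies. Their second moments are bounded by deterministic numbers $s_k$, where the first increment is the refresh error. For large $C$, we have $\sum_ks_k\le10^{-4}\epsilon^2$.

For any set $I$ of copies, the product $\prod_{j\in I}(\|e_k^j\|^2+\sum_{l>k}s_l)$ is therefore a supermartingale. At a given step, all errors in $I$ exceed $\epsilon/20$ with probability at most $25^{-|I|}$. Thus at least half of the copies exceed $\epsilon/20$ with probability at most $(2/5)^D$. With probability at least $0.95$, this happens for no column and no step.

For each column, select a copy that is within $\epsilon/6$ of more than half of the copies. Such a copy exists, and it is within $\epsilon/4$ of the true gradient. Let $y$ be the least-norm point in the convex hull of the selected columns. If $\|y\|\le3\epsilon/4$, then $\|d(x)\|\le\epsilon$. Otherwise, by (1) applied to the selected columns, $y/\|y\|$ has margin at least $\epsilon/2$.

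**Finite precision.** Abort if any stochastic gradient has norm above $10V\sqrt{2MK}$. By Markov's inequality, this has probability at most $1/100$. All stored quantities then have polynomially bounded range.

Round each returned direction toward zero on a grid of mesh $\epsilon/(100G\sqrt d)$. This costs at most $\epsilon/100$ in margin and lets the iterates be stored exactly.

In (a), round the scores and inner iterates toward zero, with error at most $\varsigma$. This adds at most $\varsigma$ to each score bias and $2\varsigma/\gamma$ to each telescoping step. The average $\bar v$ is kept as an exact sum. In the tests and in (b), rounding errors simply accumulate in sums. An inverse-polynomial mesh makes all these errors smaller than the slack in the inequalities above. Logarithmically many bits per number therefore suffice. ∎

## Appendix D. Proof of Theorem 3

**Part (a): the instance.** Take a code as in (3) with $p=d-1$, and independent uniform codewords $u_1,\dots,u_M$. Write $x=(\tau,z)$, and set $g^2=1/(24\alpha K)$ and $R=3g\alpha K$. The hypotheses give $\alpha K\ge\alpha^2K\ge C^2(1+S/d)$, so $g\le1/8$ for large $C$.

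Let $I_j=[18gj,18g(j+1)]$ for $j\in\mathbb Z$. Define a continuous function $\phi_m$ as follows. It equals $1$ on the middle third of each $I_j$ with $j\equiv m\pmod M$, is linear on the outer thirds of those intervals, and equals $2$ elsewhere. With $B_R$ from (5), put

$$f_m(x)=-g\int_0^\tau\phi_m(t)\,dt-\frac g2\langle u_m,z\rangle+2gB_R(x),\qquad f_m(x,\xi_k)=f_m(x)-\langle\xi_{k,m},z\rangle.$$

The gradients have norm at most $7g\le1$ and Lipschitz constant at most $1/6+4g\le1$. Also $f_m(0)=0$ and $f_m\ge-4gR-4g\ge-1$. So the assumptions hold. The replies depend on $u$ only through the observations of Lemma 1, with signal size $g/2$.

On the ball $\|x\|\le R$, we have $\|d(x)\|\le2.1g$, and the clock component of $-d(x)$ lies in $[g,2g]$. If in addition $\tau$ lies in the middle third of $I_j$ and $i\equiv j\pmod M$, then

$$d(x)=\nabla f_i(x)=-g(1,u_i/2).\tag{7}$$

This follows from (1), because $\langle\nabla f_m,\nabla f_i\rangle\ge\frac74g^2>\frac54g^2=\|\nabla f_i\|^2$ for $m\ne i$.

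**Part (a): accurate runs reveal many codewords.** Let $s$ be the least positive integer with $2^S\le Q^{s/16}$. Then $s=O(1+S/d)$, and $2s-1\le M$ for small $c$. Put $n=\lceil80s/\alpha\rceil$. For large $C$, we have $n\le K$, and $ng^2\le81s/(24\alpha^2K)$ is small enough for Lemma 1.

Write $e_k=\|v_k-d(x_k)\|$, and suppose that

$$\frac1K\sum_ke_k\le\frac g{1000}.\tag{8}$$

By induction, all iterates stay in the ball of radius $R$. Some window of $n$ consecutive iterations has $\sum e_k\le gn/500$. During this window the clock advances by more than $36sg$. It therefore crosses $2s-1$ consecutive intervals $I_j$, which belong to distinct objectives.

Call a step *accurate* if $e_k\le g/8$. An accurate step moves the clock forward by at most $3g$. The inaccurate steps in the window move it by a total distance of at most

$$17\alpha\sum e_k\le\frac{17\cdot81}{500}\,sg<3sg.$$

A middle third has length $6g$. If it is crossed and no accurate step of the window starts in it, then inaccurate steps cover its right half. This can happen for at most $s-1$ of the middle thirds. So accurate steps start in at least $s$ of them.

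By (7), at each such step the vector $-2(v_k)_z/g$ is within $1/4$ of the corresponding $u_i$. The list of codewords $[-2(v_k)_z/g]$ over the window therefore contains $u_i$ for at least $s$ indices.

Given the random string, this list is determined by the window's first iteration, the memory at that time, and $n$ observations. By Lemma 1 and a union bound, (8) has probability at most

$$K2^SQ^{-s/8}\le KQ^{-1/16}\le1/2.$$

When (8) fails, $K^{-1}\sum_ke_k^2\ge10^{-6}g^2$. Averaging over $u$ gives an instance with $\mathcal E\ge c/(\alpha K)$.

**Part (b).** Set $Y_1=\nabla F(x_1,\xi_1)$ and

$$Y_k=\nabla F(x_k,\xi_k)+(1-1/k)\big(Y_{k-1}-\nabla F(x_{k-1},\xi_k)\big).$$

Let $v_k$ be the least-norm point in the convex hull of the columns of $Y_k$. Since $\delta=0$, the error $Y_k-\nabla F(x_k)$ is an average of $k$ independent noise matrices. Its largest column norm $D_k$ satisfies $\mathbb ED_k^2\le M/k$.

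Applying (1) to both convex hulls gives

$$\langle d(x_k),v_k\rangle\ge\|v_k\|^2-D_k\|v_k\|,\qquad \langle d(x_k),v_k\rangle\ge\|d(x_k)\|^2-D_k\|d(x_k)\|.$$

Also $\|d(x_k)\|\le\|v_k\|+D_k$. Adding the two inequalities, we obtain

$$\|v_k-d(x_k)\|^2\le2D_k\|v_k\|+D_k^2.\tag{9}$$

In the same way, $\langle\nabla f_1(x_k),v_k\rangle\ge\|v_k\|^2-D_k\|v_k\|$. By smoothness and $\alpha\le1$,

$$f_1(x_{k+1})\le f_1(x_k)-\frac\alpha4\|v_k\|^2+\alpha D_k^2.$$

Summing over $k$ gives

$$\frac1K\sum_k\mathbb E\|v_k\|^2\le\frac4{\alpha K}+\frac{4M(1+\log K)}K.$$

The claimed bound follows from (9) and Cauchy–Schwarz.

For finite storage, round the matrices and directions on an inverse-polynomial grid, as in Appendix C. If any stochastic gradient has norm above $K\sqrt M$, output zero from then on. This event has probability $O(1/K)$, and $\|d(x)\|\le1$ everywhere. These changes add $O(1/K)$ to the bound and give $S=\tilde O(Md)$. ∎
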